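# GANs with Efficient Local Discriminators: On Computational Subadditivity and Pathwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

A GAN for a distribution with a known conditional independence graph can use several local discriminators in place of a global one. Ding, Daskalakis and Feizi justified this design by subadditivity inequalities. Their inequalities either concern unrestricted discriminators or lose a factor exponential in the dimension of a neighborhood. We ask when local discriminators of polynomial size detect everything that a global discriminator of polynomial size detects. The answer depends on the orders in which the target and the generator draw their variables. For any Markov equivalent DAGs and any collection of neighborhoods, we give a combinatorial criterion. When it holds, neural distances are linearly subadditive with a dimension-free constant. When it fails, under the Decisional Diffie–Hellman assumption, all local distances can be negligible while the global distance is nearly 1. On a Markov chain, pairs suffice if the generator runs backward, but only the whole chain suffices if it runs forward. On decomposable Markov random fields, the two orders can be chosen so that cliques suffice exactly when the graph is an interval graph. Over all triangulations, the optimal neighborhood size is the pathwidth plus one. It is the treedepth if the two orders must agree.

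## 1 Introduction

A discriminator in a GAN is a function of bounded complexity. The quantity it estimates is therefore a neural distance (Arora et al., 2017), which can be much smaller than any statistical distance. When the target is a Bayes-net or a Markov Random Field (MRF), Ding et al. (2021) propose one discriminator for each family (a node with its parents) or each clique. They support this proposal with inequalities such as

$$\mathrm{TV}(P,Q)\le 2\sum_v \mathrm{TV}(P_{F_v},Q_{F_v}),\tag{1}$$

where $F_v$ is the family of $v$. For neural distances, their Theorem 8 bounds the symmetric KL divergence by $\alpha$ times the sum of the local distances, plus an error of order $n\alpha^{-2/(D+1)}\log\alpha$. Here $D$ is the largest dimension of a family. A small error thus requires $\alpha$ exponential in $D$.

To replace a global discriminator, it would be enough to prove (1) with neural distances on both sides, allowing somewhat larger networks on the right. In this paper, we determine when this improvement is possible.

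A three-node chain shows the obstacle. Let $X$ be a secret key, $Y$ its public key, and $Z$ an encryption of $0$ under $P$ and of $1$ under $Q$. Both distributions are easy to sample along $X\to Y\to Z$. No efficient test separates them on $(X,Y)$ or on $(Y,Z)$, but a global test can decrypt.

The obstacle disappears if $Q$ is easy to sample along $Z\to Y\to X$. A local discriminator can then fill in the past using $Q$ and the future using $P$. So two DAGs that describe the same statistical model can call for different discriminators. In general, we prove the following.

- **An exact criterion.** Neighborhoods suffice if and only if, for each node, one neighborhood meets every set that could hold a secret key for that node (Theorem 1).
- **Interval graphs.** On a decomposable MRF, cliques suffice for some pair of sampling orders if and only if the graph is an interval graph. The constant is then 2, as in (1) (Theorem 5).
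- **Optimal width.** No triangulation, pair of orders and choice of neighborhoods achieves size below the pathwidth plus one, and this size is attained (Theorem 6).

The positive results are unconditional. The negative results assume Decisional Diffie–Hellman (DDH). Some assumption is unavoidable, because fooling the family discriminators yields public-key encryption (Theorem 4).

The table gives the neighborhood size for a connected graph on $n$ nodes, optimized over triangulations.

| Discriminators | Generator | Neighborhood size |
|---|---|---|
| Unrestricted | Any Markov law | treewidth $+1$, by (1) |
| Polynomial size | Samples node by node, in its own order | exactly pathwidth $+1$ |
| Polynomial size | Samples node by node, in the target's order | exactly treedepth |
| Polynomial size | Any small circuit with a Markov output law | exactly $n$ |

## 2 Related Works

Daskalakis and Pan (2017) proved subadditivity of squared Hellinger distance on Bayes-nets, and Ding et al. (2021) extended it to the divergences used in GANs. Birmpa and Hall (2026) proved an infimal form for integral probability metrics and interpolative divergences. Both their approach and the proof of (1) average a global test against the law of earlier variables given a parent set. This backward conditional can be hard to sample even when all forward conditionals are easy. Our criterion says when it can be simulated.

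Chen et al. (2022) used pseudorandom generators to show that fooling all small discriminators does not imply closeness in Wasserstein distance. They compare efficient tests with unrestricted ones, whereas we compare efficient local tests with efficient global ones. Denoising diffusion GANs (Xiao et al., 2022) already combine a forward chain, a backward generator and discriminators on consecutive pairs. We know of no earlier characterization of the graphs, orders or neighborhood sizes for which efficient local tests suffice.

Our tools are classical. The hybrid argument and the three-node example come from the theory of semantic security (Goldwasser and Micali, 1984). Our hard instances use the linear variant of ElGamal encryption that appears in Boneh et al. (2008). The pathwidth bound uses uncrossing of separations, in the style of Thomas (1990) and Bienstock et al. (1991).

## 3 Notation

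**Graphs.** All graphs have a node set $V$ of size $n$. Adjacency and connectivity in a DAG refer to its skeleton. We write $N(A)$ for the neighbors of $A$ outside $A$. Two sets *touch* if they intersect or are joined by an edge.

A *v-structure* is a pattern $u\to v\leftarrow w$ with $u,w$ non-adjacent. Two DAGs are *Markov equivalent* if they have the same skeleton and v-structures. They then define the same Bayes-nets (Verma and Pearl, 1990). A DAG without v-structures is *perfect*. The skeletons of perfect DAGs are the chordal graphs.

We fix Markov equivalent DAGs $G_1,\dots,G_r$, with $r\ge2$ and repetitions allowed. The main case is $r=2$, with one target and one generator. Larger $r$ allows auxiliary generators.

Let $\mathrm{An}_j(Y)$ consist of $Y$ and its ancestors in $G_j$. A set is *ancestral* if it contains the parents of its members, and *closed* if it contains their children. We say *$j$-closed* for closed in $G_j$. The family $F_z$ consists of $z$ and its parents in $G_1$. A nonempty collection $\mathcal S$ of subsets of $V$ specifies the neighborhoods. Its *width* is $\max_{S\in\mathcal S}|S|$.

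**Samplers and discriminators.** Each variable takes values in $\{0,1\}^d$. A *$(G,t)$-net* is a Bayes-net on $G$ whose kernels are computed by randomized Boolean circuits of total size at most $t$. The circuit at a node reads only its parents. Define

$$\delta_s(P,Q)=\max_{\phi}\big|\mathbb E_P\phi-\mathbb E_Q\phi\big|,$$

where $\phi$ ranges over randomized circuits of size at most $s$ with one output bit. On Boolean inputs, circuits and ReLU networks with rational weights simulate each other with polynomial overhead in description length. We therefore use $\delta_s$ as the neural distance. For distributions $P^1,\dots,P^r$, put

$$\Delta_s(U)=\max_{i,j}\delta_s(P^i_U,P^j_U).$$

**The assumption.** A function of the security parameter $\lambda$ is *negligible* if it is $\lambda^{-\omega(1)}$. Two sequences of distributions are *indistinguishable* if $\delta_s$ is negligible for every polynomial $s(\lambda)$.

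DDH asserts that there are groups $\mathbb G=\langle g\rangle$ of prime order $q\ge2^\lambda$, with polynomial-size encodings and operations, in which $(g^a,g^b,g^{ab})$ is indistinguishable from uniform. We also use a standard consequence (Naor and Reingold, 2004). For fixed $m$, uniform $h_1,\dots,h_m\in\mathbb G$ and uniform $\rho\in\mathbb Z_q$,

$$(h_1,\dots,h_m,h_1^\rho,\dots,h_m^\rho)\ \text{ is indistinguishable from uniform on }\mathbb G^{2m}.\tag{2}$$

## 4 Computational Subadditivity on Bayes-nets

In this section, we define the two possible outcomes for a collection of neighborhoods and show how to decide between them.

**Definition 1 (Sufficient and Fooled Neighborhoods).** The collection $\mathcal S$ is *sufficient* if there is a constant $\alpha$, depending only on the DAGs and $\mathcal S$, such that

$$\Delta_s(V)\le\alpha\sum_{S\in\mathcal S}\Delta_{s+\alpha t}(S)$$

for all $d,s,t$, whenever each $P^j$ is a $(G_j,t)$-net.

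It is *fooled* if there are sequences of $(G_j,t)$-nets $P^j$, with $d,t$ polynomial in $\lambda$, such that:

1. $\Delta_s(S)$ is negligible for every $S\in\mathcal S$ and every polynomial $s$;
2. $1-\Delta_s(V)$ is negligible for some polynomial $s$.

Being fooled rules out more than sufficiency. It excludes every such inequality with polynomial losses in the constant and the discriminator size, even if an additive error of $0.99$ is allowed.

### 4.1 The Criterion

**Definition 2 (Key Sets).** A set $A\subseteq V$ is *rooted* if the induced DAG $G_1[A]$ has exactly one source. It is a *key set for $z$* if it is rooted and meets $\mathrm{An}_j(F_z)$ for every $j$.

Every sampler can create a secret at one node of a key set and copy it to the others. It can also send public information from the key set to the family of $z$.

**Theorem 1.** *Consider the condition*

$$\text{for every node }z,\text{ some }S\in\mathcal S\text{ meets all key sets for }z.\tag{$\star$}$$

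1. *If $(\star)$ holds, then $\mathcal S$ is sufficient.*
2. *If $(\star)$ fails and DDH holds, then $\mathcal S$ is fooled.*

See Appendices A.2 and A.3 for the proof. Each singleton in $F_z$ is a key set, so the neighborhood in $(\star)$ must contain $F_z$. Containing the families is enough for (1). The remaining key sets are the additional cost of efficiency.

When all the DAGs coincide, every ancestor of $z$ forms a singleton key set, and every key set contains $z$ or an ancestor of $z$. This gives the following.

**Corollary 2.** *Assume DDH and $G_1=\dots=G_r$. Then $\mathcal S$ is sufficient if and only if each node lies in one neighborhood together with all its ancestors. Otherwise $\mathcal S$ is fooled.*

On the chain $1\to\dots\to n$, even the collection of all sets of $n-1$ nodes is fooled.

The hard instances can be given regular likelihood ratios. Let each kernel output a uniform string with probability $2^{-\lambda}$. This changes the distributions negligibly, and each configuration of $k$ nodes then has probability at least $2^{-k(\lambda+d)}$. All log-likelihood ratios are therefore bounded and Lipschitz on the cube, with polynomial constants. So the regularity condition in Theorem 8 of Ding et al. does not remove the obstruction.

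### 4.2 The Role of the Hypotheses

The positive half of Theorem 1 needs a generator that samples node by node. An efficient generator whose output merely has the right conditional independences is not enough (Appendix A.4).

**Theorem 3.** *Assume DDH, and let $G$ be a connected DAG with $n\ge2$. There are a $(G,\mathrm{poly}(\lambda))$-net $P$ and a Bayes-net $Q$ on $G$, sampled by a polynomial-size circuit, with the following properties. The marginals $P_S,Q_S$ are indistinguishable for every $S\subsetneq V$, and $1-\delta_s(P,Q)$ is negligible for some polynomial $s$.*

The negative half cannot be made unconditional without proving that public-key cryptography exists (Appendix A.5).

**Theorem 4.** *If the collection $\{F_z:z\in V\}$ is fooled for some Markov equivalent DAGs, then there is a public-key bit encryption scheme. It is computed by polynomial-size circuits, is secure against all polynomial-size circuits, and has negligible decryption error.*

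## 5 Computational Subadditivity on MRFs

An MRF becomes a Bayes-net after we pass to a chordal supergraph $H$ and choose a perfect orientation. All perfect orientations of $H$ are Markov equivalent, so Theorem 1 applies to the MRFs on $H$. In this section $r=2$, and we optimize over both orientations.

An *interval graph* is the intersection graph of finitely many real intervals, whose endpoints we may take to be distinct. Its *forward* orientation orders nodes by increasing left endpoint. Its *backward* orientation orders them by decreasing right endpoint. Both are perfect.

**Theorem 5.** *Let $H$ be chordal, with maximal cliques $\mathcal C$.*

1. *Suppose $H$ is an interval graph with forward orientation $G_1$ and backward orientation $G_2$. For every $(G_1,t)$-net $P$ and every $(G_2,t)$-net $Q$,*
$$\delta_s(P,Q)\le2\sum_{C\in\mathcal C}\delta_{s+2t}(P_C,Q_C).$$
2. *If $H$ is not an interval graph and DDH holds, then $\mathcal C$ is fooled for every pair of perfect orientations.*

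See Appendix A.6. For example, part 2 applies to the seven-node tree with three legs of length two.

We next allow arbitrary neighborhoods. The *pathwidth* $\mathrm{pw}(H)$ is the least clique number of an interval supergraph of $H$, minus one. The *treedepth* $\mathrm{td}(H)$ is the least height, counted in nodes, of a rooted forest on $V$ in which every edge of $H$ joins a node to an ancestor.

**Theorem 6.** *Assume DDH. Let $G_1,G_2$ be perfect orientations of a chordal graph $H$.*

1. *Every collection of width at most $\mathrm{pw}(H)$ is fooled.*
2. *If $G_1=G_2$, every collection of width less than $\mathrm{td}(H)$ is fooled.*

*Conversely, without assumptions, every graph $H_0$ has a chordal supergraph with two perfect orientations and a sufficient collection of width $\mathrm{pw}(H_0)+1$. It also has one with two equal perfect orientations and a sufficient collection of width $\mathrm{td}(H_0)$.*

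Neither parameter decreases when edges are added, so these widths are optimal over all triangulations. The main work is in part 1. From two arbitrary perfect orientations, we build a path decomposition and find a single family whose neighborhood must be as large as the largest bag. See Appendix A.7.

## 6 GANs with Efficient Local Discriminators

Suppose a time series is produced by efficient forward dynamics of order $p$. By Theorem 5, a generator that runs backward in time can be checked on windows of length $p+1$. Each local discriminator needs only the size of the global one plus the sizes of the two samplers. By Corollary 2, no window shorter than the whole series gives this guarantee for a forward generator.

The breadth-first neighborhoods in Appendix D of Ding et al. are the bags of a path decomposition. For unrestricted discriminators, a tree decomposition can be much narrower. Theorem 6 shows that efficient discriminators cannot keep this saving. On a complete binary tree, the optimal width rises from 2 to $\Theta(\log n)$.

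These are worst-case statements about high-dimensional variables. They do not concern small categorical variables or training dynamics. The constant in Theorem 1 is independent of $d$, $s$ and $t$, but our proof does not make it polynomial in $n$. We also leave open the case of DAGs that are not Markov equivalent.

# Appendix

## A Proofs

### A.1 Facts about Orientations

If a finite DAG has exactly one source, every node is reachable from it. We use this fact throughout.

**Lemma 7.** *In a perfect DAG:*

1. *Every connected set is rooted.*
2. *A connected closed set $K$ consists of its source $o$ and the descendants of $o$. Moreover, $N(K)$ is the parent set of $o$, and is a clique.*
3. *Two connected closed sets that intersect are nested.*

*Proof.* (1) Two distinct sources of a connected set are non-adjacent. A shortest path between them in the set is chordless, and its end edges point away from the sources. It therefore contains a v-structure.

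(2) The first assertion follows from (1). If $w\in N(K)$, then $w$ has no parent in $K$, so it is the unique source of $K\cup\{w\}$. Hence $o$ has a parent in this set, which must be $w$. Conversely, the parents of $o$ lie in $N(K)$. Parent sets are cliques because there are no v-structures.

(3) The union is connected. Its source lies in one of the two sets, and that set contains all descendants of the source. ∎

**Lemma 8.** *Let $H_1,\dots,H_r$ be perfect orientations of $H$, and let $Z_j$ be ancestral in $H_j$. Let $W$ be inclusion-minimal among the sets that meet every connected set meeting all of $Z_1,\dots,Z_r$. Then each component $K$ of $H-W$ misses some $Z_j$, and $K$ is closed in $H_j$ for every such $j$.*

*Proof.* The first assertion follows from the definition of $W$. Suppose $K\cap Z_j=\varnothing$, and take $w\in N(K)\subseteq W$. By minimality, the component $A$ of $H-(W\setminus\{w\})$ containing $w$ meets $Z_j$. Its $H_j$-source therefore lies in $Z_j$, and so outside $K$.

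Each node of $K$ is reached from this source by a directed path in $A$. Such a path can enter $K$ only from $w$. Thus $w$ is an ancestor of all of $K$, and no edge points from $K$ to $w$. ∎

Call an edge *flipped* if two of $G_1,\dots,G_r$ orient it differently. The *cells* are the components of the graph on $V$ formed by the flipped edges.

**Lemma 9.**

1. *For every $A\subseteq V$, the number of sources of $G_j[A]$ does not depend on $j$.*
2. *For each cell $B$, every $G_j[B]$ is perfect.*
3. *All nodes of a cell $B$ have the same set $\Pi(B)$ of parents outside $B$, in every $G_j$. The cells can be ordered so that $\Pi(B)$ always lies in cells before $B$.*

*Proof.* (1) The induced DAGs are Markov equivalent. By Chickering (1995), equivalent DAGs are joined by a sequence of reversals of covered edges. An edge $u\to v$ is *covered* if the parents of $v$ are exactly $u$ and the parents of $u$. Such a reversal exchanges two in-degrees, so it preserves the number of sources.

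(2) By Andersson et al. (1997, Theorem 4.1), the essential graph of an equivalence class is a chain graph. In particular, if an edge has the same direction throughout the class, its ends are not joined by a path of edges whose directions vary. The edges of a v-structure have fixed directions, so they cannot lie inside a cell.

(3) Let $u\to v$ with $u\notin B$ and $v\in B$. This edge is not flipped. Let $vv'$ be flipped, with $v\to v'$ in $G_i$ and $v'\to v$ in $G_j$. Then $u$ and $v'$ are adjacent, since otherwise $G_j$ has a v-structure that $G_i$ lacks. The edge $uv'$ is not flipped, and acyclicity of $G_i$ forces $u\to v'$.

Repeating this along flipped edges shows that $u$ is a parent of all of $B$. Now order the cells by their first nodes in a topological order of $G_1$. ∎

### A.2 Proof of Theorem 1, Part 1

Let $k^j_A$ be the randomized map that runs the kernels of $P^j$ on $A$ in topological order, given the parents outside $A$. We write $\mu e$ for the law obtained by drawing from $\mu$ and applying the map $e$. Newly generated coordinates are appended to the old ones.

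Call a map *efficient* if it is assembled from a bounded number of the kernels and from deletions of coordinates. Write $\mu\approx\nu$ if there is a constant $c$ such that

$$\delta_s(\mu,\nu)\le c\sum_{S\in\mathcal S}\Delta_{s+ct}(S)\qquad\text{for all }s.$$

All bounds and constants depend only on the DAGs and $\mathcal S$. We use the following three rules a bounded number of times.

- If $U\subseteq S\in\mathcal S$, then $P^i_U\approx P^j_U$.
- The relation $\approx$ is symmetric and transitive.
- If $\mu\approx\nu$ and $e$ is efficient, then $\mu e\approx\nu e$, because a discriminator can run $e$ itself.

Say that the models *agree on $U$* if $P^i_U\approx P^j_U$ for all $i,j$. We must show that they agree on $V$. We first treat a single cell.

**Lemma 10.** *Let $B$ be a cell, and let $U\supseteq\Pi(B)$ be contained in the earlier cells. If the models agree on $U\cup C$ for every nonempty clique $C\subseteq B$, then they agree on $U\cup B$.*

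*Proof.* Let $H$ be the skeleton on $B$. It is connected and chordal. In this proof, $j$-closed means closed in $G_j[B]$.

Call a nonempty set $X\subseteq B$ *convex* if it contains every chordless path of $H$ between two of its nodes. We prove agreement on $U\cup X$ for convex $X$, by induction on $|X|$. The case $X=B$ is the lemma.

Cliques are covered by the hypothesis. Otherwise, let $T$ be an inclusion-minimal set whose removal disconnects $H[X]$, and let $X_1,\dots,X_m$ be the resulting components. The set $T$ is nonempty, since convex sets are connected. Each node of $T$ has a neighbor in every $X_l$. Also $T$ is a clique, as is every minimal separator of a chordal graph (Dirac, 1961).

A chordless path cannot leave the clique $T$ and return to it, so each $T\cup X_l$ is convex. By convexity of $X$, the sets $X_l$ lie in distinct components $K_l$ of $H-T$. Each $K_l$ has neighborhood $T$ in $H$. We need two observations.

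*(a) For each $j$, at most one $K_l$ is not $j$-closed.* Let $w$ be the last node of the clique $T$ in $G_j$. If an edge points from $K_l$ into $T$, then some node of $K_l$ is an ancestor of $w$. So $w$ is not the source of the connected set $K_l\cup\{w\}$, and it has a parent in $K_l$. Two such components would give a v-structure.

*(b) Each $K_l$ is $j$-closed for some $j=j(l)$.* Otherwise, by (a), another component $K_{l'}$ is $j$-closed for all $j$. No edge of $H$ leaving $K_{l'}$ is then flipped. This contradicts the definition of a cell.

If $K_l$ is $j$-closed, let $e^j_l$ run $k^j_{K_l}$ and retain, among the new coordinates, only $X_l$. This map is efficient and reads only $U\cup T$. It satisfies $P^j_{U\cup T\cup X_l}=P^j_{U\cup T}e^j_l$. Put $e_l=e_l^{j(l)}$. By induction, for every $i$,

$$P^i_{U\cup T\cup X_l}\approx P^{j(l)}_{U\cup T\cup X_l}=P^{j(l)}_{U\cup T}\,e_l\approx P^i_{U\cup T}\,e_l.\tag{3}$$

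Fix $i$. By (a), we may number the components so that $K_2,\dots,K_m$ are $i$-closed. Maps for different components commute, because they read only $U\cup T$. Applying (3) once for each component gives

$$\begin{aligned}
P^i_{U\cup X}&=P^i_{U\cup T\cup X_1}\,e^i_2\cdots e^i_m\\
&\approx P^i_{U\cup T}\,e_1e^i_2\cdots e^i_m
=P^i_{U\cup T\cup X_2}\,e_1e^i_3\cdots e^i_m\\
&\approx\dots\approx P^i_{U\cup T}\,e_1\cdots e_m.
\end{aligned}$$

The map $e_1\cdots e_m$ does not depend on $i$, and the models agree on $U\cup T$. Hence they agree on $U\cup X$. ∎

We now prove part 1 by induction over the cells. Let $U$ be the union of the cells before $B$, and suppose the models agree on $U$. By Lemma 10, it is enough to prove agreement on $U\cup C$ for each nonempty clique $C\subseteq B$.

Let $z$ be the last node of $C$ in $G_1$, and put $Y=\Pi(B)$. Then $C\cup Y\subseteq F_z$. Choose $S$ for $z$ as in $(\star)$, so that $F_z\subseteq S$.

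**Choosing the coordinates to keep.** Consider a cell $B'\subseteq U$. By Lemmas 7 and 9, a connected subset of $B'$ that meets every $\mathrm{An}_j(Y)$ is a key set for $z$. Let $W_{B'}$ be a minimal subset of $S\cap B'$ meeting all these connected sets, and let $W=\bigcup_{B'}W_{B'}$. Considering singletons shows that $Y\subseteq W$.

By Lemma 8, each component $K$ of $B'\setminus W$ misses some $\mathrm{An}_j(Y)$ and is closed in $G_j[B']$. Fix such a $j$ for $K$. Let $\widehat K$ consist of $K$ and its $G_j$-descendants in $U$. Then $\widehat K\cap B'=K$, and $\widehat K$ misses $\mathrm{An}_j(Y)$.

If $\widehat K$ meets a later cell $B''$, it contains all of $B''$ by Lemma 9(3). In that case $B''$ misses $\mathrm{An}_j(Y)$, so $W_{B''}=\varnothing$. We conclude that $\widehat K\cap W=\varnothing$.

**Simulating the other coordinates.** Let $\rho_K$ erase the coordinates in $\widehat K$ and redraw them with $k^j_{\widehat K}$. The set $U$ is ancestral and $\widehat K$ is closed in $G_j[U]$, so this map preserves $P^j_U$ exactly. Therefore, for every $i$,

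$$P^i_U\rho_K\approx P^j_U\rho_K=P^j_U\approx P^i_U.$$

Apply all the maps $\rho_K$, taking the cells in order. None changes $W$. When $K$ is processed, its new value is drawn using only $W$ and the final values of earlier cells, and it never changes again. The law of the final output thus depends on the input only through $W$.

We have obtained an efficient map $e$, independent of $i$, that extends a configuration on $W$ to one on $U$ and satisfies $P^i_U\approx P^i_We$.

**Adding the clique.** Let $f^i$ run $k^i_B$ and retain, among the new coordinates, only $C$. It reads only $Y\subseteq W$. Hence

$$P^i_{U\cup C}=P^i_Uf^i\approx P^i_Wef^i=P^i_{W\cup C}\,e.$$

Since $W\cup C\subseteq S$, the right-hand sides for different $i$ are related by $\approx$. So the models agree on $U\cup C$. ∎

### A.3 Proof of Theorem 1, Part 2

Let $(\star)$ fail at $z$. For each $S\in\mathcal S$, choose a key set $A_S$ for $z$ that is disjoint from $S$.

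We describe kernels that draw exactly uniform exponents. Implementing them with random bits changes each law negligibly and still gives a Bayes-net on the same DAG.

**Keys.** Independently for each $S$, draw a secret key $a_S\in(\mathbb Z_q\setminus\{0\})^r$ uniformly. Then draw a public key $h_S\in\mathbb G^r$ uniformly subject to

$$\prod_{j=1}^r h_{S,j}^{\,a_{S,j}}=1.\tag{4}$$

For any $i$, the same law is obtained by drawing $a_S$ and $(h_{S,j})_{j\ne i}$ independently and uniformly, and then solving (4) for $h_{S,i}$.

The marginal law of $h_S$ is within $2/q$ of uniform in total variation. Indeed, $\prod_{j\ge2}h_{S,j}^{a_{S,j}}\ne1$ with probability $1-1/q$. In that case, the choice of $a_{S,1}$ makes $h_{S,1}$ uniform on $\mathbb G\setminus\{1\}$.

**Placement.** By Lemma 9(1), $A_S$ has a unique source $o_{S,j}$ in each $G_j$. Let $R_{S,j}$ be the union of $A_S$ and a directed $G_j$-path from $A_S$ to $F_z$, possibly of length zero. Its unique $G_j$-source is $o_{S,j}$. By the same lemma, it has a unique source in every $G_i$.

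Each node of $A_S$ stores $a_S$, and each node of $R_{S,j}$ stores $h_{S,j}$. These values can be sampled along any $G_i$ as follows.

- For $j\ne i$, the source of $R_{S,j}$ draws $h_{S,j}$ uniformly. Every other node of $R_{S,j}$ copies it from a parent.
- The node $o_{S,i}$ lies in every $R_{S,j}$, so it holds all these values. It draws $a_S$ and solves (4) for $h_{S,i}$.
- That node is the source of both $A_S$ and $R_{S,i}$. The other nodes of these sets copy $a_S$ and $h_{S,i}$, respectively, from a parent.

**Ciphertexts.** The node $z$ also stores a vector $c_S\in\mathbb G^r$ for each $S$. Under $P^2,\dots,P^r$, these vectors are uniform and independent of everything else, so these laws coincide.

Under $P^1$, the node $z$ draws independent uniform $\rho_S\in\mathbb Z_q$, and uniform $m_S\in\mathbb G$ subject to $\prod_S m_S=1$. It stores

$$c_S=\big(m_Sh_{S,1}^{\rho_S},\,h_{S,2}^{\rho_S},\dots,h_{S,r}^{\rho_S}\big)$$

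and discards $\rho_S$ and $m_S$. This is a valid kernel in $G_1$ because every $R_{S,j}$ meets $F_z$. After padding, each $P^j$ is a $(G_j,t)$-net with polynomial $d$ and $t$.

**The global test.** Check whether

$$\prod_{S\in\mathcal S}\Big(\prod_{j=1}^r c_{S,j}^{\,a_{S,j}}\Big)^{1/a_{S,1}}=1.$$

Under $P^1$, the factor indexed by $S$ is $m_S$, so the test always accepts. Under $P^2$, it accepts with probability $1/q$.

**The local tests.** Fix $S$. Since $S\cap A_S=\varnothing$, the variables in $S$ consist of public keys, ciphertexts, and secret keys $a_{S'}$ with $S'\ne S$. Start from the joint law of all these data under $P^1$, and make three changes.

1. Replace $h_S$ by a uniform vector, at statistical cost at most $2/q$. By (2), replace $(h_{S,j}^{\rho_S})_j$ by an independent uniform vector. Now $c_S$ is uniform and independent of everything else. The messages $m_{S'}$ with $S'\ne S$ are independent and uniform, so the entries $c_{S',1}$ are also independent and uniform.
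2. For each $S'\ne S$, use (2) to replace $(h_{S',j}^{\rho_{S'}})_{j\ge2}$ by a uniform vector. The reduction draws $a_{S'}$ itself and obtains $h_{S',1}$ from (4).
3. Restore the original marginal law of $h_S$, again at cost at most $2/q$.

In each use of (2), the reduction can sample all the remaining data efficiently. The final law is the law of the data under $P^2$. Thus $\Delta_s(S)$ is negligible for every polynomial $s$. ∎

### A.4 Proof of Theorem 3

Fix a spanning tree of the skeleton, with edges oriented as in $G$. For each tree edge $e$, draw independent uniform $a_e,b_e\in\mathbb Z_q$ and $m_e\in\mathbb G$. Both ends of $e$ store the triple

$$\big(g^{a_e},\,g^{b_e},\,g^{a_eb_e}m_e\big).$$

Each node $v$ also stores an element $y_v\in\mathbb G$. Under $P$, it is independent and uniform. Under $Q$,

$$y_v=\prod_{e\text{ leaving }v}m_e\prod_{e\text{ entering }v}m_e^{-1}.$$

The tail of an edge can draw its triple and the head can copy it, so $P$ is a $(G,\mathrm{poly}(\lambda))$-net. Each triple determines $m_e$. Hence under $Q$ the value $y_v$ is a function of the triples at $v$, and $Q$ is a Bayes-net on $G$. This remains true when the exponents are only nearly uniform. The description above samples $Q$ efficiently.

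The test $\prod_vy_v=1$ accepts with probability $1$ under $Q$ and $1/q$ under $P$.

By DDH, we may replace each $g^{a_eb_e}$ in $Q$ by an independent uniform element. The triples then become uniform and independent of $y$. Since the edges form a tree, $(m_e)\mapsto(y_v)$ is a bijection onto $\{y:\prod_v y_v=1\}$. Any proper subset of the $y_v$ is therefore uniform, as it is under $P$. ∎

### A.5 Proof of Theorem 4

For each large $\lambda$, fix $i,j$ and a polynomial-size test that separates $P^i$ from $P^j$ with advantage at least $1/2$. Let $U_m$ be the union of the first $m$ cells.

The laws $P^i_{U_m}k^j_{V\setminus U_m}$ pass from $P^j$ to $P^i$ in at most $n$ steps. So the test has advantage at least $1/(2n)$ across some step. Let $B$ be the cell changed in that step, and let $U$ be the union of the earlier cells.

The secret key is $x_U\sim P^i_U$, and the public key is $x_{\Pi(B)}$. Encrypt $0$ by running $k^i_B$, and encrypt $1$ by running $k^j_B$. The holder of the secret key completes the sample with the kernels of $P^j$ and applies the test. The two acceptance probabilities differ by at least $1/(2n)$.

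For each nonempty clique $C\subseteq B$, the set $\Pi(B)\cup C$ lies in a family. Lemma 10, applied with $\Pi(B)$ as its conditioning set, gives

$$P^i_{\Pi(B)}k^i_B\approx P^j_{\Pi(B)}k^j_B\approx P^i_{\Pi(B)}k^j_B.$$

The two encryptions are therefore indistinguishable given the public key.

Finally, use $\lambda n^2$ independent keys and encrypt the bit under each. Decrypt by comparing the acceptance frequency with a hardwired threshold near the midpoint of the two probabilities. Hoeffding's inequality gives error $e^{-\Omega(\lambda)}$, and a hybrid over the copies preserves security. ∎

### A.6 Proof of Theorem 5

**Part 1.** Each maximal clique consists of the intervals containing some point. List the cliques as $C_1,\dots,C_m$, with points $p_1<\dots<p_m$. Let $L_i$ and $R_i$ be the sets of intervals strictly to the left and right of $p_i$. Then $L_i$ is 2-closed and $R_i$ is 1-closed, and their neighborhoods lie in $C_i$.

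For $\mu\in\{P,Q\}$, define

$$M_i(\mu)=\mu_{C_i}\,k^Q_{L_i}\,k^P_{R_i},$$

where $k^P$ and $k^Q$ run the kernels of $P$ and $Q$. Since $L_1=R_m=\varnothing$, we have $M_1(P)=P$ and $M_m(Q)=Q$. The kernels have total size at most $2t$, so

$$\delta_s\big(M_i(P),M_i(Q)\big)\le\delta_{s+2t}(P_{C_i},Q_{C_i}).$$

Put $T_i=C_i\cap C_{i+1}$. Every node and every edge lies in a maximal clique. Hence $L_{i+1},T_i,R_i$ partition $V$, and no edge joins $L_{i+1}$ to $R_i$. It follows that

$$M_i(Q)=Q_{V\setminus R_i}\,k^P_{R_i}=Q_{T_i}\,k^Q_{L_{i+1}}k^P_{R_i},$$

$$M_{i+1}(P)=P_{V\setminus L_{i+1}}\,k^Q_{L_{i+1}}=P_{T_i}\,k^Q_{L_{i+1}}k^P_{R_i}.$$

As $T_i\subseteq C_i$, the distance $\delta_s$ between these two laws is also at most $\delta_{s+2t}(P_{C_i},Q_{C_i})$. Summing the $2m-1$ steps proves the bound.

**Part 2.** A chordal graph that is not an interval graph has an *asteroidal triple* (Lekkerkerker and Boland, 1962). This is a set of three nodes $a,b,c$, any two of which are joined by a path avoiding the third and its neighbors.

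For $x\in\{a,b,c\}$, let $A_x$ be the component of $H-(N(x)\cup\{x\})$ containing the other two nodes. Then $N(A_x)\subseteq N(x)$. The set $N(A_x)\cup\{x\}$ is a clique, since two non-adjacent nodes of $N(A_x)$ would lie on a chordless cycle through $x$ and $A_x$. It is therefore contained in a family $F_z$.

Suppose $(\star)$ holds for $\mathcal C$. The clique it provides for $z$ contains $x$, so it misses $A_x$. Thus $A_x$ is not a key set for $z$. Being connected, it must miss $\mathrm{An}_j(F_z)$ for some $j\in\{1,2\}$. Since $N(A_x)\subseteq F_z$, the set $A_x$ is then $j$-closed.

Two of the three sets, say $A_a$ and $A_b$, are closed in the same orientation. Both contain $c$, so they are nested by Lemma 7(3). But $b\in A_a\setminus A_b$ and $a\in A_b\setminus A_a$. Hence $(\star)$ fails, and Theorem 1 applies. ∎

### A.7 Proof of Theorem 6

A *cut* is a pair $\gamma=(L_\gamma,R_\gamma)$ of sets that do not touch, where $L_\gamma$ is 2-closed and $R_\gamma$ is 1-closed. Its *bag* is $V\setminus(L_\gamma\cup R_\gamma)$, and its *size* $|\gamma|$ is the size of its bag.

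Write $\gamma\le\eta$ if $L_\gamma\subseteq L_\eta$ and $R_\gamma\supseteq R_\eta$. The pairs

$$\gamma\wedge\eta=(L_\gamma\cap L_\eta,\ R_\gamma\cup R_\eta),\qquad
\gamma\vee\eta=(L_\gamma\cup L_\eta,\ R_\gamma\cap R_\eta)$$

are cuts, and

$$|\gamma\wedge\eta|+|\gamma\vee\eta|=|\gamma|+|\eta|.\tag{5}$$

A *sweep* is an increasing sequence of cuts in which each step either removes one node from the right set or adds one node to the left set.

Consider a sweep from $(\varnothing,V)$ to $(V,\varnothing)$. Each node belongs to the bags during a nonempty interval of steps. Adjacent nodes have intersecting intervals, because the two sides of a cut never touch. So the largest bag has at least $\mathrm{pw}(H)+1$ nodes.

**Lemma 11.** *Let $\gamma^-=(L,R)<\gamma^+=(L',R')$ be cuts of size $w$. Suppose every cut strictly between them has size greater than $w$. Then exactly one component of $H[R]$ is not contained in $R'$, and exactly one component of $H[L']$ is not contained in $L$.*

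*Proof.* The two assertions are symmetric under exchanging the orientations and the sides. We prove the first. Equal sizes imply $R\ne R'$, so there is at least one such component. Suppose there are at least two.

*Case 1: some component of $H[R]$ is contained in $L'$.* Among these components, choose $K$ whose $G_2$-source $o$ comes last in a topological order of $G_2$. Let $E$ consist of $o$ and its $G_2$-descendants. Then $K\subseteq E\subseteq L'$.

No other component $K'$ of $H[R]$ touches $E$. Indeed, $K'\subseteq E$ would contradict the choice of $K$. Otherwise, a touching $K'$ would meet $N(E)$. By Lemma 7(2), it would then contain a parent of $o$, and so be adjacent to $K$.

Therefore $(L\cup E,\ R\setminus K)$ is a cut. It lies strictly between $\gamma^-$ and $\gamma^+$, since $R'\subsetneq R\setminus K\subsetneq R$. Its size is at most $w$, since $K\subseteq E\setminus L$. This is a contradiction.

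*Case 2: no component of $H[R]$ is contained in $L'$.* Let $M$ be a component of $H[L']$. Any component of $H[R]$ that touches $M$ meets $N(M)$, which is a clique by Lemma 7(2). So $M$ touches at most one component of $H[R]$.

Fix a component $K\not\subseteq R'$ of $H[R]$. Let $L_1$ be the union of the components of $H[L']$ that touch $K$, and put $L_2=L'\setminus L_1$. Then

$$\big(L\cup L_1,\ R'\cup(R\setminus K)\big)\qquad\text{and}\qquad\big(L\cup L_2,\ R'\cup K\big)$$

are cuts. Both lie strictly between $\gamma^-$ and $\gamma^+$, because neither $K$ nor $R\setminus K$ is contained in $R'$. Their meet is $\gamma^-$ and their join is $\gamma^+$. By (5), their sizes sum to $2w$. This is again a contradiction. ∎

Say that a cut $\gamma$ *holds* the pair $(u,v)$ if $u\notin R_\gamma$ and $v\notin L_\gamma$.

**Lemma 12.** *Let $\gamma^-=(L,R)<\gamma^+=(L',R')$ be cuts of size $w$, and suppose every cut between them has size at least $w$. Then there are:*

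- *a sweep from $\gamma^-$ to $\gamma^+$, with largest bag size $h$, and*
- *equal or adjacent nodes $u\in R\setminus R'$ and $v\in L'\setminus L$,*

*such that every cut between $\gamma^-$ and $\gamma^+$ holding $(u,v)$ has size at least $h$.*

*Proof.* We use induction on $|R\setminus R'|=|L'\setminus L|$.

*Case 1: some cut $\eta$ strictly between the two has size $w$.* Apply the induction hypothesis to $(\gamma^-,\eta)$ and $(\eta,\gamma^+)$. Concatenate the sweeps, and take $(u,v)$ from a half that contains the largest bag.

Let $\gamma$ lie between $\gamma^-$ and $\gamma^+$ and hold $(u,v)$. Both $\gamma\wedge\eta$ and $\gamma\vee\eta$ have size at least $w$. By (5), both have size at most $|\gamma|$. If the pair came from the first half, then $\gamma\wedge\eta$ lies in that half and holds it. If it came from the second, the same is true of $\gamma\vee\eta$. In either case $|\gamma|\ge h$.

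*Case 2: every cut strictly between the two has size greater than $w$.* Lemma 11 gives a component of $H[R]$ and a component of $H[L']$. Let $x$ be the $G_1$-source of the first and $y$ the $G_2$-source of the second.

Every node of $R\setminus R'$ is reachable from $x$ in $G_1$, and every node of $L'\setminus L$ is reachable from $y$ in $G_2$. So every cut $\gamma$ between $\gamma^-$ and $\gamma^+$ satisfies

$$R_\gamma\ne R\ \Rightarrow\ x\notin R_\gamma,\qquad L_\gamma\ne L'\ \Rightarrow\ y\notin L_\gamma.\tag{6}$$

In particular, $x\notin R'$ and $y\notin L$. The pairs

$$\eta^-=(L,\ R\setminus\{x\}),\qquad \eta^+=(L'\setminus\{y\},\ R')$$

are cuts of size $w+1$ with $\eta^-\le\eta^+$. Every cut between them has size at least $w+1$.

If $\eta^-<\eta^+$, apply the induction hypothesis to them. Add $\gamma^-$ and $\gamma^+$ to the ends of the sweep, which leaves $h$ unchanged. By (6), a cut between $\gamma^-$ and $\gamma^+$ that holds the resulting pair lies between $\eta^-$ and $\eta^+$. It therefore has size at least $h$.

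If $\eta^-=\eta^+$, use the sweep $\gamma^-,\eta^-,\gamma^+$ and the pair $(x,y)$. The only cut in the range that holds this pair is $\eta^-$, of size $h=w+1$. The nodes $x,y$ are equal or adjacent, since otherwise $(L',R)$ would be a cut in the range of size $w-1$. ∎

**Part 1.** Apply Lemma 12 to $(\varnothing,V)$ and $(V,\varnothing)$, with $w=0$. We obtain equal or adjacent nodes $u,v$ such that every cut holding $(u,v)$ has size at least $\mathrm{pw}(H)+1$. Choose a family $F_z$ containing both.

Suppose $S$ meets all key sets for $z$. By Lemma 7(1), these are the connected sets meeting both $\mathrm{An}_1(F_z)$ and $\mathrm{An}_2(F_z)$. Let $W\subseteq S$ be minimal with the same property. It contains $F_z$.

Let $R$ be the union of the components of $H-W$ that miss $\mathrm{An}_1(F_z)$, and let $L$ be the union of the others. By Lemma 8, $(L,R)$ is a cut. Its bag is $W$, so it holds $(u,v)$. Hence

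$$|S|\ge|W|\ge\mathrm{pw}(H)+1.$$

Every collection of smaller width violates $(\star)$ and is fooled by Theorem 1.

**Part 2.** Apply Lemma 7(3) to the descendant sets of two ancestors of a node. It shows that the ancestors of each node are totally ordered by ancestry. The ancestor relation of $G_1$ is thus that of a rooted forest, in which every edge of $H$ joins a node to an ancestor. So some node $z$ has $|\mathrm{An}_1(\{z\})|\ge\mathrm{td}(H)$. Corollary 2 now applies.

**The converse.** Take an interval supergraph of $H_0$ with clique number $\mathrm{pw}(H_0)+1$, and apply Theorem 5(1).

For equal orientations, take a forest witnessing $\mathrm{td}(H_0)$ and direct an edge from each node to each of its descendants. This DAG is perfect, and its skeleton contains $H_0$. Its families are ancestral and have size at most $\mathrm{td}(H_0)$. They satisfy $(\star)$, so they are sufficient by Theorem 1(1). ∎
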